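# Constrained Diffusion Models with the Optimal Number of Reverse Passes

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines the price of not knowing the optimal multiplier when a dual-conditioned diffusion model samples under *average* constraints. Let $D$ be the KL divergence from the constrained target to the unconstrained one. We show that $O(\sqrt D)$ reverse passes, plus a logarithmic term, recover the target with no bias floor. The result holds for multimodal targets, nonlinear Lipschitz constraints and inverse-polynomial mean-square network error. It needs no strong concavity of the dual function. Between passes, the algorithm replays stored trajectories through the network at new multipliers, which reveals the dual function in one parallel round. We also prove a matching lower bound. There are instances on which sampling takes $T+2$ rounds of queries when the multiplier is known, but producing any feasible distribution takes $\Omega(T\sqrt D)$ rounds when it is not. This holds however the dual updates are interleaved with denoising. In particular, no single-pass method solves the general problem.

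## 1 Introduction

Many allocation problems are solved by a distribution over decisions, because their requirements concern expectations. With entropy regularization, the solution is a Gibbs distribution whose energy contains the optimal Lagrange multiplier. A diffusion model conditioned on the multiplier can represent every candidate solution at once. The right multiplier must still be found, and the usual way of testing a candidate is to generate samples from it. The result is two nested loops, with a complete reverse pass inside each dual update.

Hadou, Uslu and Ribeiro (2026) proposed to merge the loops. Their primal–dual inference (PDI) updates the multiplier after every denoising step, using constraint values at Tweedie estimates. They bound its divergence from a sampler that knows the optimal multiplier. The bound contains a floor that persists with exact scores and arbitrarily many steps. Their work raises a question that goes beyond any particular update rule: *given a dual-conditioned network, how many reverse passes does constrained sampling require?*

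We answer it in terms of the information cost $D=D_{\rm KL}(\mu^\star\|\mu_0)$ of the constraints, where $\mu^\star$ and $\mu_0$ are the constrained and unconstrained optima. Our algorithm, *primal–dual replay* (PDR), uses the fact that generating a trajectory is sequential while evaluating its likelihood is parallel. The likelihoods of one stored trajectory at two multipliers determine the difference of their dual values. This remains true when the new multiplier moves most of the mass to modes that no stored trajectory has visited. PDR tightens the constraints as far as the stored trajectories allow, and only then generates new ones.

We make the following contributions.

**(C1)** We show that replay evaluates the dual function accurately on a one-sided KL neighborhood of the current solution. The network need only be accurate in mean square, and the stored samples may have constant total variation error.

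**(C2)** We prove that PDR converges in $O(\sqrt D+\log K)$ passes, where $K$ is the $\ell_1$ diameter of the multiplier domain. This count has no further dependence on the dimension, the number of constraints, the conditioning of the dual problem or the target accuracy.

**(C3)** We prove that the costs of the two loops multiply for every algorithm. The lower bound matches (C2) up to a constant factor when reverse passes dominate the cost, including the dependence on network accuracy.

## 2 Related Work

**Sampling with average constraints.** Multipliers have been updated along Langevin chains (Chamon et al., 2024), during training (Khalafi et al., 2024), and within one reverse pass (Hadou et al., 2026; Tomasi et al., 2026). Smith et al. (2025) fine-tune generative models to meet moment constraints. A cutting-plane method with fresh samples at each iterate uses about $d$ passes for $d$ constraints, up to logarithms. We know of no earlier bound in terms of $\sqrt D$, and of no lower bound for dual-conditioned networks.

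**Annealing and free energy estimation.** Moving the target moments gradually is an established idea (Hummel et al., 2012; Grosse et al., 2013). The path we follow is a relaxation path in the sense of Dubiner et al. (2013). Our square-root count adapts the convexity argument of Štefankovič, Vempala and Vigoda (2009). Their path is a known line of temperatures, whereas ours is an unknown curve of multipliers that must be discovered without further sampling. It is also known that a perfect transport gives zero-variance free energy estimates (Vaikuntanathan and Jarzynski, 2008; He et al., 2026). We identify a region in which this property survives network error.

**Lower bounds.** Xun and Price (2026) use random codebooks to bound the query complexity of diffusion sampling. Kou and Wang (2026) obtain round lower bounds by withholding the score of a block until earlier blocks pass a test. We borrow this device to make one pass expensive. We also use the chain of hidden directions that Nemirovski (1994) introduced for parallel convex optimization. The new difficulty is to make the two costs multiply. A dual-conditioned network leaks information through its dependence on the multiplier, and stored trajectories can be reused.

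## 3 Constrained Diffusion Models

Consider a convex body $\mathcal X\subset\mathbb R^p$, a bounded cost $f_0$, and constraints $\mathbf f:\mathcal X\to\mathbb R^d$. With $\mathcal H$ the differential entropy, the target $\mu^\star$ solves

$$
\min_\mu\ \mathbb E_\mu[f_0]-\beta\,\mathcal H(\mu)\qquad\text{subject to}\qquad \mathbb E_\mu[\mathbf f]\preceq \mathbf 0. \tag{1}
$$

We rescale so that $\beta=1$ and $\mathbf f$ takes values in $[-1,1]^d$. Up to a constant, the objective is $D_{\rm KL}(\mu\|\mu_0)$ with $\mu_0\propto e^{-f_0}$. The dual function and the Lagrangian minimizer are

$$
g(\lambda)=\min_\mu\big\{D_{\rm KL}(\mu\|\mu_0)+\lambda^\top\mathbb E_\mu\mathbf f\big\}=-\log\mathbb E_{\mu_0}e^{-\lambda^\top\mathbf f},\qquad \mu_\lambda=e^{g(\lambda)-\lambda^\top\mathbf f}\mu_0. \tag{2}
$$

The function $g$ is concave, with $\nabla g=\mathbb E_{\mu_\lambda}\mathbf f$ and $\nabla^2g=-\mathrm{Cov}_{\mu_\lambda}(\mathbf f)$.

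**Proposition 1 (Strong duality; see Chamon et al., 2024).** *Suppose some $\mu$ has $D_{\rm KL}(\mu\|\mu_0)<\infty$ and $\mathbb E_\mu\mathbf f\prec\mathbf 0$. Then $g$ attains its maximum over $\mathbb R^d_+$. Every maximizer $\lambda^\star$ satisfies $\mu^\star=\mu_{\lambda^\star}$ and $g(\lambda^\star)=D_{\rm KL}(\mu^\star\|\mu_0)=:D$.*

The network is defined for multipliers in a box $\Lambda=[0,\lambda_{\max}]^d$ containing $\lambda^\star$, and we write $K=d\lambda_{\max}$. By Tweedie's formula, a score network is equivalent to a denoiser

$$
\widehat m(x,\sigma,\lambda)\approx \mathbb E[\,Y\mid Y+\sigma Z=x\,],\qquad Y\sim\mu_\lambda,\quad Z\sim\mathcal N(0,\mathbf I).
$$

Its root-mean-square error is at most $\varepsilon$. A *query* evaluates $\widehat m$, $f_0$ or $\mathbf f$ at one input. A *round* is a batch of queries chosen before any of them is answered. Other computation is not counted. A *pass* runs a given $T$-round sampler for $\mu_\lambda$ at a fixed multiplier, on a batch of independent samples.

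### 3.1 Primal–Dual Replay

Relax the constraints to $\mathbb E_\mu\mathbf f\preceq u\mathbf 1$ for a slack $u\ge0$, and define

$$
g_u(\lambda)=g(\lambda)-u\mathbf 1^\top\lambda,\qquad \Phi(u)=\max_{\Lambda}g_u,\qquad \lambda_u\in\arg\max_\Lambda g_u .
$$

The function $\Phi$ is convex and $\Phi(0)=D$. Since $g(\lambda)\le\mathbf 1^\top\lambda$, we have $D\le K$, and $\Phi(u)=g_u(0)=0$ for $u\ge1$. By (2) and first-order optimality, every $\lambda\in\Lambda$ satisfies

$$
D_{\rm KL}(\mu_{\lambda_u}\|\mu_\lambda)=g_u(\lambda_u)+\nabla g_u(\lambda_u)^\top(\lambda-\lambda_u)-g_u(\lambda)\le\Phi(u)-g_u(\lambda). \tag{3}
$$

PDR maintains a slack $u$ and an *anchor* for $u$, meaning a multiplier $\hat\lambda\in\Lambda$ with $g_u(\hat\lambda)\ge\Phi(u)-1/128$. It starts from $u=1$ and $\hat\lambda=0$.

Each stage begins with a pass at $\hat\lambda$. For every sample $y$, we draw and store a noising path $\omega=(X_1,\dots,X_N)$, given by

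$$
X_0=0,\qquad X_{i+1}=X_i+hy+\sqrt h\,Z_i ,
$$

with independent standard Gaussians $Z_i$. Thus $X_i/(ih)$ is an observation of $y$ at noise level $(ih)^{-1/2}$. The reverse chain with multiplier $\lambda$ assigns this path the density

$$
P_\lambda(\omega)=\prod_{i=0}^{N-1}\mathcal N\big(X_{i+1};\,X_i+h\widehat m_i,\ h\mathbf I\big),
$$

where $\widehat m_0=0$ and $\widehat m_i=\widehat m(X_i/(ih),(ih)^{-1/2},\lambda)$. With $\bar y=X_N/(Nh)$, set $R_\lambda(\omega)=\log P_\lambda(\omega)+\lambda^\top\mathbf f(\bar y)$. The *replay estimate* of $g(\lambda)-g(\hat\lambda)$ is

$$
\operatorname{median}_\omega\big\{R_\lambda(\omega)-R_{\hat\lambda}(\omega)\big\}, \tag{PDR}
$$

taken over a batch of stored paths. All network inputs are known in advance, so this takes one round.

The estimate is accurate as long as $g_u(\lambda)$ is not too far below $\Phi(u)$. PDR halves its step until the solution for a smaller slack lies in this region. That solution becomes the next anchor. Appendix A gives the complete algorithm.

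## 4 Convergence Analysis

Appendix B.1 lists our assumptions. They require strict feasibility, a domain of radius $B$, $L_f$-Lipschitz constraints, network error $\varepsilon$, and a $T$-round sampler with total variation error $1/16$.

**Theorem 1 (Sufficient passes).** *There is an absolute constant $C$ with the following property. Let $\delta\in(0,1/2]$, and let Assumptions 1–4 hold with $\varepsilon\le(\delta/(KdpBL_f))^C$. With probability at least $1-\delta$, PDR returns $\lambda_{\rm out}\in\Lambda$ such that*

$$
D_{\rm KL}(\mu^\star\|\mu_{\lambda_{\rm out}})\le g(\lambda^\star)-g(\lambda_{\rm out})\le\delta,
$$

*and its number of passes is*

$$
O\left(\log K+\sqrt{\frac{D\log K}{\log(1/\varepsilon)}}\right)=O\big(\log K+\sqrt D\big). \tag{4}
$$

*Each pass draws $O(d\log^3(Kd/\delta))$ samples and is followed by $O(d\log^2(K/\delta))$ replay rounds. The replays make at most $\varepsilon^{-2}$ queries in total.*

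Appendix B.3 contains the proof. Any upper bound on the network error can serve as $\varepsilon$, so the replay queries can always be kept polynomial. The algorithm does not need to know $D$.

One further pass at $\lambda_{\rm out}$ produces any number of samples. By Pinsker's inequality, each is within total variation distance $\delta+\sqrt{\delta/2}$ of $\mu^\star$, plus the error of the sampler used in that pass. No Tweedie error appears, and the errors of earlier passes do not accumulate.

The next theorem shows that changing the multiplier during denoising cannot improve on this count in the worst case.

**Theorem 2 (Necessary passes).** *Let $k,T\ge2$ be integers, $M\ge1$, $\varepsilon\in(0,1/16]$, and $G=kTM/\varepsilon$. There are noise levels $\sigma_1>\dots>\sigma_{T+1}$ and a family of instances $(f_0,\mathbf f,\widehat m)$ with the following properties.*

1. *All instances satisfy Assumptions 1–3 on common domains $\mathcal X$ and $\Lambda$, with $B=2\sqrt p$, $L_f=5$, and*
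$$
p=O(k+T^3\log G),\quad d=O(k^9\log G),\quad K=\Theta\Big(k^6\log\frac p\varepsilon\Big),\quad D=O\Big(\frac{k^2\log(p/\varepsilon)}{\log k}\Big).
$$

2. *A single algorithm, given any $\lambda\in\Lambda$, samples $\mu_\lambda$ with total variation error at most $\varepsilon$. It uses $T+2$ rounds and $O(T+k)$ queries.*

3. *Say that a run contains $k$ reverse passes if some subsequence of $kT$ rounds queries the network in the windows $(\sigma_2,\sigma_1],\dots,(\sigma_{T+1},\sigma_T]$, in this order, $k$ times over. Suppose a randomized algorithm makes at most $M$ queries and its runs never contain $k$ reverse passes. Then, on some instance, its output law is at total variation distance at least $0.98$ from every feasible distribution.*

Appendix B.4 contains the proof. Part 3 applies to every algorithm with fewer than $kT$ rounds. It allows ensembles, resampling, Langevin corrections, re-noising, replay and a different multiplier in each query.

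It also applies to any algorithm made of fewer than $k$ sweeps of nonincreasing noise, however many steps each sweep has. Taking $k=T=2$ shows that a single-sweep method such as PDI can need exponentially many queries in the dimension, even when $D=O(\log(p/\varepsilon))$.

**Corollary 1 (Price of the unknown multiplier).** *There is an absolute constant $C'$ such that the following holds for large $k$. Take $T=k^{11}$, $e^{-k}\le\varepsilon\le k^{-C'}$ and $M=\varepsilon^{-3}$ in Theorem 2, and let $D$ be the largest cost in the family. The least number of rounds needed to sample $\mu^\star$ within total variation distance $1/2$, using at most $M$ queries, is*

$$
\Theta(kT)=\Theta\left(T\sqrt{\frac{D\log K}{\log(1/\varepsilon)}}\right).
$$

*For $\varepsilon=k^{-C'}$ this is $\Theta(T\sqrt D)$. If $\lambda^\star$ is given, $T+2$ rounds suffice.*

The proof is in Appendix B.5.

## 5 Conclusions

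Not knowing the multiplier costs a factor of order $\sqrt D$ in reverse passes. This factor is attained by holding the multiplier fixed within each pass and replaying stored trajectories between passes. No interleaving of dual updates with denoising reduces it in the worst case.

The results have several limitations. The bounds match when $T$ dominates the replay rounds, and we do not know whether the number of replay rounds is optimal. The lower bound is an oracle bound. It uses the freedom of a mean-square accurate network to err on unlikely inputs, and it restricts the network to $\Lambda$. Neither theorem imposes the additional regularity assumed by Hadou et al., such as strong dual concavity or a network that is Lipschitz in $\lambda$. Finally, our constants and accuracy exponents are far from practical, and we have not tested PDR numerically.

## A Proposed Algorithms

The parameters are

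$$
\ell=\frac{\log(1/\varepsilon)}{256},\qquad \kappa=\frac{\delta}{256K},\qquad \zeta=\Big(\frac{\kappa}{12Kd}\Big)^2,\qquad \eta=\frac{\zeta e^{-64\ell}}4,
$$

$$
t_\star=\frac{36pK^2L_f^2}{\eta^2},\qquad N=\Big\lceil\frac{4B^2t_\star}{\eta^2}\Big\rceil,\qquad h=\frac{t_\star}N,\qquad n_{\rm cut}=\Big\lceil3d\log\frac{8K}\kappa\Big\rceil .
$$

The batch size $n_{\rm b}$ is a large constant multiple of $\log(Kd/\delta)$. Since $\eta=\zeta\varepsilon^{1/4}/4$, a large enough $C$ in Theorem 1 ensures

$$
\ell\ge4,\qquad t_\star\varepsilon^2\le\eta^2/4 . \tag{5}
$$

Within a stage, write $H(\lambda)=g_u(\lambda)-g_u(\hat\lambda)$. Adding known linear terms to (PDR) gives an estimate $\widehat H$ of $H$, and likewise an estimate of $g_{u'}-g_{u'}(\hat\lambda)$ for any $u'$.

**Algorithm 1: Primal–dual replay**

1. Set $u=1$ and $\hat\lambda=0$.
2. Run one pass at $\hat\lambda$. Store $n_{\rm cut}\lceil\log_2K\rceil$ batches of $n_{\rm b}$ independent noising paths.
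3. If $u\le1/K$, return Solve$(0)$.
4. For $\alpha=1/4,1/8,\dots$, compute $z=$ Solve$((1-\alpha)u)$. If $\widehat H(z)\ge-\ell$, *accept*: set $(u,\hat\lambda)\leftarrow((1-\alpha)u,z)$ and go to step 2. Otherwise *reject* $\alpha$.

**Algorithm 2: Solve$(u')$**

Set $\mathcal K=\Lambda$. Repeat the following $n_{\rm cut}$ times, or until $\mathcal K$ is empty.

1. Let $z$ be the centroid of $\mathcal K$. Place $\lceil4K\rceil+1$ equally spaced grid points from $\hat\lambda$ to $z$. Give each grid point $d$ neighbors in $\Lambda$, at distance $\sqrt\zeta$ along the coordinate axes.
2. Using a fresh batch, compute (PDR) at all these points in one round. Estimate gradients by finite differences.
3. If some grid point has $\widehat H\le-2\ell$, let $w$ be the first one, and let $\mathbf a$ be the estimate of $\nabla g_u(w)$.
4. Otherwise, *record* $z$, and let $\mathbf a$ be the estimate of $\nabla g_{u'}(z)$.
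5. Replace $\mathcal K$ by $\{\lambda\in\mathcal K:\mathbf a^\top(\lambda-z)>0\}$.

Return the recorded point with the largest estimate of $g_{u'}$, together with its value of $\widehat H$.

## B Analytical Proofs

We write $\varphi_\sigma$ for the density of $\mathcal N(0,\sigma^2\mathbf I)$. We use the following published facts.

- For bounded $Y$, the mutual information is $I(Y;\sqrt tY+Z)=\frac12\int_0^t\mathrm{mmse}(s)\,ds$. Here $\mathrm{mmse}(s)$ is the minimum mean-square error of estimating $Y$ from $\sqrt sY+Z$, and it is nonincreasing (Guo et al., 2005).
- A half-space whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume (Grünbaum, 1960).
- An $a$-Lipschitz function $F$ of a standard Gaussian vector satisfies $\mathbb Ee^{F-\mathbb EF}\le e^{a^2/2}$.

### B.1 Assumptions

**Assumption 1 (Strict feasibility).** The hypothesis of Proposition 1 holds, $\Lambda$ contains a maximizer $\lambda^\star$, and $K\ge3$.

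**Assumption 2 (Constraint regularity).** The set $\mathcal X$ lies in the centered ball of radius $B\ge1$. Each coordinate of $\mathbf f$ is $L_f$-Lipschitz, with $L_f\ge1$. We extend $\mathbf f$ to $\mathbb R^p$ by projecting onto $\mathcal X$.

**Assumption 3 (Network accuracy).** For all $\lambda\in\Lambda$ and $\sigma>0$, with $Y\sim\mu_\lambda$ and $X=Y+\sigma Z$,

$$
\mathbb E\big\|\widehat m(X,\sigma,\lambda)-\mathbb E[Y\mid X]\big\|^2\le\varepsilon^2 .
$$

**Assumption 4 (Fixed-multiplier sampler).** Given $\lambda\in\Lambda$, a $T$-round procedure returns a sample whose law is within total variation distance $1/16$ of $\mu_\lambda$.

Assumption 4 is used only through the law of the noising path. By Lemma 1, the chain $P_\lambda$ can always supply such paths itself. Stating the assumption separately lets PDR use any faster sampler.

### B.2 Replay Estimates

Let $Q_\lambda$ be the density of the noising path when $y\sim\mu_\lambda$, and define

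$$
\widetilde Q_\lambda(\omega)=e^{g(\lambda)-\lambda^\top\mathbf f(\bar y)}Q_0(\omega).
$$

**Lemma 1.** *For every $\lambda\in\Lambda$, we have $\|P_\lambda-Q_\lambda\|_1\le3\eta/4$ and $\|\widetilde Q_\lambda-Q_\lambda\|_1\le\eta/4$.*

*Proof.* The first bound is a standard computation in the observation model of El Alaoui and Montanari (2022). Given $y$, the increments are independent with law $\mathcal N(hy,h\mathbf I)$. Therefore

$$
D_{\rm KL}(Q_\lambda\|P_\lambda)=\mathbb E_y\,D_{\rm KL}\big(\mathrm{Law}(\omega\mid y)\|P_\lambda\big)-I(y;\omega)=\frac h2\sum_{i=0}^{N-1}\mathbb E\|y-\widehat m_i\|^2-I(y;\omega).
$$

The summand with $i=0$ is at most $B^2$, and the others are at most $\mathrm{mmse}(ih)+\varepsilon^2$. Also $I(y;\omega)\ge I(y;X_N)\ge\frac h2\sum_{i=1}^N\mathrm{mmse}(ih)$. By (5), the divergence is at most $(hB^2+t_\star\varepsilon^2)/2\le\eta^2/4$. Pinsker's inequality gives the first bound.

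For the second, $\widetilde Q_\lambda$ is the path marginal obtained by reweighting the joint law of $(y,\omega)$ by $e^{\lambda^\top(\mathbf f(y)-\mathbf f(\bar y))}$. We have $\bar y=y+Z/\sqrt{t_\star}$. With $a=KL_f/\sqrt{t_\star}=\eta/(6\sqrt p)$, it follows that

$$
\|\widetilde Q_\lambda-Q_\lambda\|_1\le\mathbb Ee^{a\|Z\|}-1\le e^{a\sqrt p+a^2/2}-1\le\eta/4.\qquad\square
$$

**Lemma 2 (Replay accuracy).** *Let $\hat\lambda$ be an anchor for $u$, and fix $\lambda\in\Lambda$ with $H(\lambda)\ge-2\ell-2$. With probability at least $1-e^{-n_{\rm b}/8}$ over a fresh batch, (PDR) is within $\zeta$ of $g(\lambda)-g(\hat\lambda)$.*

*Proof.* Let $\mathcal B_\lambda=\{\omega:|\log(P_\lambda/\widetilde Q_\lambda)|>\zeta/2\}$. On this set, $|P_\lambda-\widetilde Q_\lambda|\ge\zeta\widetilde Q_\lambda/3$. Lemma 1 gives $\widetilde Q_\lambda(\mathcal B_\lambda)\le3\eta/\zeta$, and then $Q_\lambda(\mathcal B_\lambda)\le4\eta/\zeta=e^{-64\ell}$.

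By (3) and data processing, $D_{\rm KL}(Q_{\lambda_u}\|Q_\lambda)\le2\ell+2+1/128\le3\ell$. Applying data processing to the indicator of $\mathcal B_\lambda$ gives

$$
Q_{\lambda_u}(\mathcal B_\lambda)\le\frac{3\ell+\log2}{64\ell}\le\frac1{16}.
$$

The same bound holds for $\mathcal B_{\hat\lambda}$.

By (3) and Pinsker's inequality, $\mathrm{TV}(\mu_{\lambda_u},\mu_{\hat\lambda})\le1/16$. With Assumption 4, the law of a stored path is within $1/8$ of $Q_{\lambda_u}$. Hence a stored path avoids $\mathcal B_\lambda\cup\mathcal B_{\hat\lambda}$ with probability at least $3/4$.

Outside $\mathcal B_\lambda$ we have $|R_\lambda(\omega)-g(\lambda)-\log Q_0(\omega)|\le\zeta/2$, and similarly for $\hat\lambda$. The unknown term $\log Q_0(\omega)$ cancels in the difference. Hoeffding's inequality gives the claim for the median. $\square$

### B.3 Sufficient Passes: Proof of Theorem 1

Call a replay round *correct* if its estimates are within $\zeta$ at all queried points with $H\ge-2\ell-2$. Lemmas 3–5 assume that the rounds are correct. We use repeatedly that $g_u$ is $2$-Lipschitz in $\ell_1$ for $u\in[0,1]$, and that $\Lambda$ has $\ell_1$ diameter $K$.

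**Lemma 3.** *For $u'\in[0,u]$, Solve$(u')$ returns $z$ with $|\widehat H(z)-H(z)|\le\zeta$ and*

$$
g_{u'}(z)\ge\max\{g_{u'}(\lambda):\lambda\in\Lambda,\ H(\lambda)\ge-2\ell+2\}-\kappa .
$$

*Proof.* We have $H(\hat\lambda)=0$, and $H$ changes by at most $1/2$ between consecutive grid points. By induction along the grid, all points up to and including the first with $\widehat H\le-2\ell$ have $H>-2\ell-1$. If there is no such point, this holds for the whole grid. Their neighbors have $H>-2\ell-2$. Thus every estimate that the algorithm uses is accurate.

Since $|\partial_i^2g|\le1$, the finite differences have error at most $3\sqrt\zeta$ per coordinate. An inner product of an estimated gradient with a difference of points of $\Lambda$ therefore has error at most $3\sqrt\zeta K\le\kappa/4$.

Consider a cut from step 3, and any $\lambda\in\Lambda$ with $H(\lambda)\ge-2\ell+1$. Concavity gives

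$$
\mathbf a^\top(\lambda-w)\ge H(\lambda)-H(w)-\kappa/4\ge1-\zeta-\kappa/4>0 .
$$

This applies in particular to $\hat\lambda$. Since $w-z$ is a nonnegative multiple of $\hat\lambda-w$, we get $\mathbf a^\top(w-z)\ge0$. Hence $\mathbf a^\top(\lambda-z)>0$, and the cut keeps $\lambda$.

A cut from step 4 removes only points with $g_{u'}(\lambda)\le g_{u'}(z)+\kappa/4$, again by concavity.

Let $\lambda^\circ$ attain the maximum in the statement, and shrink $\Lambda$ toward $\lambda^\circ$ by the factor $\kappa/(8K)$. On the shrunken box, $H\ge-2\ell+1$ and $g_{u'}\ge g_{u'}(\lambda^\circ)-\kappa/4$. Since $(1-1/e)^{n_{\rm cut}}<(\kappa/(8K))^d$, some point of this box is removed, necessarily by step 4. The point recorded at that step is within $\kappa/2$ of the maximum. Selecting by estimated values loses at most $2\zeta\le\kappa/2$. $\square$

**Lemma 4.** *If $\alpha$ is accepted, then $z$ is an anchor for $(1-\alpha)u$. If $\alpha$ is rejected, then*

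$$
\Phi(u)-2\Phi((1-\alpha)u)+\Phi((1-2\alpha)u)\ge\ell/2. \tag{6}
$$

*Proof.* Put $u'=(1-\alpha)u$. Suppose $\alpha$ is accepted, and let $z'=z+(\lambda_{u'}-z)/(2K)$. Then $H(z')\ge-\ell-\zeta-1\ge-2\ell+2$. Lemma 3 and concavity give

$$
\kappa\ge g_{u'}(z')-g_{u'}(z)\ge\frac{\Phi(u')-g_{u'}(z)}{2K}.
$$

Since $2K\kappa\le1/128$, the point $z$ is an anchor.

Suppose $\alpha$ is rejected. Take $\lambda=z$ if $H(\lambda_{u'})\ge-2\ell+2$, and $\lambda=\lambda_{u'}$ otherwise. In both cases $g_{u'}(\lambda)\ge\Phi(u')-\kappa$ and $g_u(\lambda)\le\Phi(u)-\ell+\zeta$. As $g_u$ is affine in $u$,

$$
\Phi(2u'-u)\ge2g_{u'}(\lambda)-g_u(\lambda)\ge2\Phi(u')-\Phi(u)+\ell-\zeta-2\kappa .\qquad\square
$$

A short step therefore certifies that $\Phi$ has large curvature nearby. The total weighted curvature is only $D$, which limits the number of short steps.

**Lemma 5.** *Each stage calls Solve at most $\lceil\log_2K\rceil$ times. The number of stages is $O(\log K+\sqrt{D\log K/\ell})$.*

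*Proof.* The second derivative $\Phi''$ is a nonnegative measure on $(0,\infty)$. Let $\nu(dv)=v\,\Phi''(dv)$. Since $\Phi$ vanishes on $[1,\infty)$, the total mass of $\nu$ is $\Phi(0)=D$.

The left side of (6) is the integral against $\Phi''$ of the tent function $(\alpha u-|v-(1-\alpha)u|)_+$. This function is at most $\alpha v/(1-\alpha)\le2\alpha v$. Rejection of $\alpha$ thus implies

$$
\nu\big(((1-2\alpha)u,\,u)\big)\ge\frac{\ell}{4\alpha}. \tag{7}
$$

In particular, a rejected $\alpha$ is at least $\ell/(4D)\ge1/K$. This proves the first claim.

Fix a dyadic $\alpha\le1/8$. A stage that accepts $\alpha$ has rejected $2\alpha$. By (7), its interval $((1-4\alpha)u,u)$ has mass at least $\ell/(8\alpha)$. Each such stage multiplies $u$ by $1-\alpha$, and $(1-\alpha)^8\le1-4\alpha$. Hence no point lies in more than eight of these intervals, and at most $64\alpha D/\ell$ stages accept $\alpha$.

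Step 4 of Algorithm 1 runs only while $u>1/K$, so the accepted values of $\alpha$ sum to at most $1+\log K$. Splitting them at any threshold $\alpha_0\in(0,1/8]$ bounds their number by

$$
\frac{1+\log K}{\alpha_0}+\frac{128\,\alpha_0D}{\ell}.
$$

Optimizing over $\alpha_0$ proves the second claim. $\square$

*Proof of Theorem 1.* Until the first incorrect round, Lemmas 3–5 apply and every $\hat\lambda$ is an anchor. The number of rounds up to that time is polynomial in $K$, $d$ and $\log(1/\delta)$. Each round queries $O(Kd)$ multipliers, chosen independently of its fresh batch. By Lemma 2 and a union bound, all rounds are correct with probability at least $1-\delta$. Lemma 5 then gives (4).

In the last stage $u\le1/K$, so $0\le g-g_u\le1$ on $\Lambda$ and $H(\lambda^\star)\ge-1$. Lemma 3 gives $g(\lambda_{\rm out})\ge g(\lambda^\star)-\kappa$. Inequality (3) at $u=0$ gives the divergence bound.

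The sample and round counts follow from the parameters. Finally, $N$ is $\varepsilon^{-1}$ times a fixed polynomial in $K,d,p,B,L_f,1/\delta$. The replays therefore make at most $\varepsilon^{-2}$ queries when $C$ is large. $\square$

### B.4 Necessary Passes: Proof of Theorem 2

The distribution is a mixture of $k$ branches, and feasibility forces almost all mass onto the last one. Reaching a point of branch $j$ requires finding $T$ secret codes in order. Only then is a secret direction $v_j$ disclosed. That direction is needed to find a multiplier at which branch $j+1$ becomes visible.

#### B.4.1 Construction

For a sufficiently large absolute constant $C_0$, set

$$
n=2\lceil C_0T^2\log G\rceil,\quad n'=\lceil C_0k^8\log G\rceil,\quad p=k+n(T+1),\quad d=kn',\quad L=10\log(p/\varepsilon).
$$

Let $\mathcal X$ be the centered ball of radius $B=2\sqrt p$.

**Secrets.** Appendix B.6 defines random codes in $\{\pm1\}^n$, *good* codes, noise levels $s_\pm$ with $s_-=s_+e^{-1/T}$, and an error parameter $\xi$. By increasing $C_0$, we can make $\xi$ smaller than any fixed power of $1/G$.

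Draw independent random codes $C_{j,b}$ for $j\le k$ and $b\le T$, and independent uniform vectors $v_1,\dots,v_{k-1}\in\{\pm1\}^{n'}$. Let $v_k=\mathbf 1$. Fix public codes $E_1,\dots,E_k$ that are distinct cosets of one good code. They are disjoint, and all are good by symmetry.

Call an outcome *valid* if every $C_{j,b}$ is good and each $v_i$ with $i<k$ has at least $n'/4$ entries of each sign. This has probability at least $1/2$. We define an instance for every outcome, and the family consists of the valid ones.

**Atoms.** Let $a_b=e^{-b/T}$, and let $e_1,\dots,e_k$ be the standard basis of $\mathbb R^k$. For $1\le i\le j\le k$, the atoms of *class* $(j,i)$ are

$$
\big(\sqrt n\,e_j,\ a_1c_1,\ \dots,\ a_Tc_T,\ a_{T+1}c_{T+1}\big),\qquad c_b\in C_{j,b}\ \ (b\le T),\quad c_{T+1}\in E_i .
$$

We call $j$ the *branch*, the first $k$ coordinates the *label*, and the remaining groups *blocks* $1,\dots,T+1$. Since $a_b>1/5$, distinct atoms are more than $2/5$ apart.

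**Weights.** For $1\le j\le k$, define

$$
\gamma_j=k^{j/k},\quad \rho_j=5\sum_{l\le j}\gamma_l,\quad t_j=\rho_j-2\gamma_j,\quad S_j=\sum_{l=j}^{k-1}\frac1{\gamma_l},\quad \psi_j(z)=L\sum_{l=j}^{k-1}\frac{\rho_l-z}{\gamma_l}.
$$

The affine function $\psi_j$ has slope $-LS_j$. We have $\psi_k=0$, and $1/k\le S_j\le k$ for $j<k$.

Let $\tau=\varepsilon^3/(256p^{3/2})$. Set $f_0=-\psi_j(t_i)$ within distance $\tau$ of an atom of class $(j,i)$. Elsewhere set $f_0=2K+(p+1)\log(2B/\tau)$.

**Constraints.** Define $F:\mathcal X\to[0,1/2]^k$ as follows. Within distance $1/10$ of an atom of class $(j,i)$, let $F=S_je_i/(2k)$. At distance at least $1/5$ from all atoms, let $F=e_k/(2k^2)$. In between, interpolate linearly in the distance. The constraints are

$$
f_{i,a}=v_{i,a}F_i-\frac1{200k^3},\qquad i\le k,\quad a\le n'.
$$

They are $5$-Lipschitz and bounded by $1$. Set $\lambda_{\max}=12800Lk^5/n'$, so that $K=12800Lk^6$.

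**The tilted laws.** For $\lambda\in\Lambda$, put

$$
\theta_i=\frac1{2kL}\sum_av_{i,a}\lambda_{i,a}\quad(i<k),\qquad\theta_k=0 .
$$

Let $\pi_\lambda$ choose class $(j,i)$ with probability proportional to $e^{\psi_j(t_i+\theta_i)}$, and then a uniform atom of that class. Write $W(\theta)$ for the resulting law of the branch.

In a valid instance all classes have the same size. Hence $\mu_\lambda$, conditioned on the $\tau$-balls, is $\pi_\lambda$ plus uniform noise in a $\tau$-ball. Comparing with a single ball of branch $k$ shows that the mass outside the balls is at most $\tau/(2B)$. Thus $\mu_\lambda$ and $\pi_\lambda$ admit a coupling with mean distance at most $2\tau$.

**Lemma 6.** *A valid instance satisfies Assumption 1 and has $D\le11Lk^2/\log k$. Every feasible distribution gives mass at least $0.99$ to the set $\mathcal A$ of points within $1/5$ of an atom of branch $k$.*

*Proof.* Summing a geometric series gives $\rho_l/\gamma_l\le5/(1-k^{-1/k})\le10k/\log k$. Hence $\psi_j(t_i)\le10Lk^2/\log k$. Let $\mu'$ be $\mu_0$ conditioned on the $\tau$-balls of branch $k$. Then

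$$
D_{\rm KL}(\mu'\|\mu_0)\le\frac{10Lk^2}{\log k}+\log(2k^2)\le\frac{11Lk^2}{\log k},
$$

and every constraint equals $-1/(200k^3)$ under $\mu'$. This proves strict feasibility and the bound on $D$.

Substituting $\mu'$ in (2) and using $g(\lambda^\star)\ge0$ gives $\|\lambda^\star\|_1\le3200Lk^5$. Constraints with the same $i$ and the same sign $v_{i,a}$ are identical, and each nonempty such group has at least $n'/4$ members. Averaging $\lambda^\star$ within groups gives a maximizer in $\Lambda$.

Every $v_i$ has a positive entry, so feasibility forces $\mathbb E\sum_iF_i\le1/(200k^2)$. Outside $\mathcal A$ we have $\sum_iF_i\ge1/(2k^2)$. Markov's inequality completes the proof. $\square$

#### B.4.2 Branch Weights

Let $r(\lambda)$ be the least $r\ge1$ such that $|\theta_i|\le1$ for all $i\ge r$. Obtain $\bar\theta$ from $\theta$ by setting these coordinates to zero. The next lemma shows that the branch weights barely depend on directions that the multiplier has not yet used. This is what keeps high-noise queries from revealing those directions.

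**Lemma 7.** *Under $W(\theta)$, the branches $j>r(\lambda)$ have total mass at most $k^2e^{-L}$. Moreover, $\mathrm{TV}(W(\theta),W(\bar\theta))\le2k^2e^{-L}$.*

*Proof.* Write $r=r(\lambda)$. The case $r=k$ is trivial, so assume $r<k$. Let $z_i$ denote either $t_i+\theta_i$ for all $i$, or $t_i+\bar\theta_i$ for all $i$. The argument applies to both choices. Recall that $\gamma_i\ge1$ is increasing in $i$.

Let $z_*=\min_{i\le r}z_i$. Then $z_*\le\rho_r-\gamma_r$, while $z_i\ge\rho_r$ for $i>r$. For $j>r$ and any $i$,

$$
\psi_j(z_i)\le\psi_j(z_*)=\psi_r(z_*)-L\sum_{l=r}^{j-1}\frac{\rho_l-z_*}{\gamma_l}\le\psi_r(z_*)-L .
$$

Thus each class with $j>r$ has probability at most $e^{-L}$. This proves the first claim. For the second, we distinguish two cases, which depend only on the coordinates shared by $\theta$ and $\bar\theta$.

Suppose some $i<r$ has $z_i\le t_r-2\gamma_r$. Since $z_r\ge t_r-\gamma_r$ and $S_r\ge1/\gamma_r$, we get $\psi_r(z_r)\le\psi_r(z_i)-L$. So class $(r,r)$ also has probability at most $e^{-L}$. Both laws are then within $k^2e^{-L}$ of their conditional law on the classes with second index below $r$. That conditional law is the same for both.

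Otherwise, every $i<r$ has $z_i>t_r-2\gamma_r=\rho_{r-1}+\gamma_r$. For $i\le j<r$,

$$
\psi_j(z_i)-\psi_r(z_i)=L\sum_{l=j}^{r-1}\frac{\rho_l-z_i}{\gamma_l}\le-L .
$$

Both branch laws are then within $k^2e^{-L}$ of the point mass at $r$. $\square$

#### B.4.3 The Network

Let $\sigma_b=s_+a_b$ and $\sigma_{\min}=\varepsilon/\sqrt p$. Define the windows

$$
\mathcal I_0=(\sigma_1,\infty),\qquad \mathcal I_b=(\sigma_{b+1},\sigma_b]\quad(1\le b\le T),\qquad \mathcal I_{T+1}=[\sigma_{\min},\sigma_{T+1}].
$$

For $\sigma\in\mathcal I_b$, blocks $b'>b$ have relative noise $\sigma/a_{b'}\ge s_+$. Blocks $b'<b$ have relative noise at most $s_-$. A block *passes the test* for a code if, after division by its amplitude, it passes test (9) at its relative noise level.

The law $\pi_\lambda$ conditioned on branch $j$ is a product over blocks. Let $\pi^{(b)}_j$ be this law with all blocks after $b$ made uniform on their scaled cubes. For $b\le T$, it depends only on $C_{j,1},\dots,C_{j,b}$. For $b=T+1$, it depends only on the codes of branch $j$ and on $\theta_1,\dots,\theta_j$.

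Define $\widehat m(x,\sigma,\lambda)$ by three rules.

- If $\sigma\in\mathcal I_0$, return the exact denoiser of $\sum_jW_j(\bar\theta)\pi_j^{(0)}$.
- If $\sigma\in\mathcal I_b$ with $b\ge1$, let $j$ be the first index of the largest label coordinate of $x$. If $j\le r(\lambda)$ and every block $b'<b$ passes the test for $C_{j,b'}$, return the exact denoiser of $\pi_j^{(b)}$. Otherwise return $0$.
- If $\sigma<\sigma_{\min}$, return $x$.

**Lemma 8.** *In a valid instance, this network satisfies Assumption 3.*

*Proof.* For $\sigma<\sigma_{\min}$, the squared error is at most $p\sigma^2\le\varepsilon^2$. For larger $\sigma$, we first bound the error under $\pi_\lambda$.

For laws $\pi,\pi'$ on $\mathcal X$, let

$$
\Delta(\pi,\pi')=\max_{w\in\{1,\,y_1/B,\dots,\,y_p/B\}}\|(w\pi-w\pi')*\varphi_\sigma\|_1 .
$$

This quantity is jointly convex. Replacing the factors of a product one at a time shows that it is subadditive over factors. Let $q,q'$ be the noisy densities and $m,m'$ the exact denoisers. Since $qm_a=(y_a\pi)*\varphi_\sigma$, we have $\int q|m_a-m'_a|\le2B\Delta$ for each coordinate $a$. Hence

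$$
\mathbb E_q\|m-m'\|^2\le4pB^2\Delta(\pi,\pi'). \tag{8}
$$

At relative noise at least $s_+$, replacing a good code by the cube contributes at most $\xi$ to $\Delta$. The same holds for a mixture of good codes. In $\mathcal I_0$, Lemma 7 and (8) therefore bound the squared error by $4pB^2((T+1)\xi+4k^2e^{-L})$.

In $\mathcal I_b$ with $b\ge1$, let $J$ be the true branch and $m_J$ its exact denoiser. The denoiser of $\pi_\lambda$ is $\mathbb E[m_J(X)\mid X]$. By Jensen's inequality, it suffices to bound $\mathbb E\|\widehat m-m_J\|^2$. The network returns the denoiser of $\pi_J^{(b)}$ unless $J>r(\lambda)$, the label is decoded wrongly, or a test fails. Lemma 7, a Gaussian tail bound, Lemma 9(b) and (8) give

$$
\mathbb E\|\widehat m-m_J\|^2\le4B^2\big(k^2e^{-L}+ke^{-n/(4\sigma_1^2)}+T\xi\big)+4pB^2(T+1)\xi .
$$

Since $\sigma_1$ is bounded by an absolute constant, both error bounds are at most $\varepsilon^2/2$ for large $C_0$.

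It remains to pass to $\mu_\lambda$. For any $\mathcal X$-valued denoiser $m$, the risk $y\mapsto\mathbb E\|y-m(y+\sigma Z)\|^2$ is Lipschitz on $\mathcal X$ with constant $4B+4B^2/\sigma\le32p^{3/2}/\varepsilon$. Replacing $\pi_\lambda$ by $\mu_\lambda$ thus changes every average risk, and also the minimum risk, by at most $64\tau p^{3/2}/\varepsilon=\varepsilon^2/4$. The squared error of $\widehat m$ equals its risk minus the minimum risk, so it is at most $\varepsilon^2$. $\square$

Lemmas 6 and 8 prove part 1.

#### B.4.4 Sampling with a Known Multiplier

In the first round, query $x=0$ in $\mathcal I_0$. The label of the answer is $\sqrt n\,W(\bar\theta)$. Draw $j$ from this law.

Suppose that $j\le r(\lambda)$ and that independent uniform codewords $c_1,\dots,c_{b-1}$ have been found. Query at noise level $\sigma_b$ with label $\sqrt n\,e_j$. In each earlier block put $a_{b'}c_{b'}$ plus fresh $\mathcal N(0,\sigma_b^2\mathbf I)$ noise. In block $b$ put $\Gamma Z$, for a large number $\Gamma$, and put zero in later blocks. The tests pass except with probability $T\xi$.

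When they pass, block $b$ of the answer is $a_b\bar c$, where $\bar c$ is the posterior mean of a uniform codeword of $C_{j,b}$. Set $c_b=\operatorname{sign}(\bar c)$. Each coordinate has the form

$$
\bar c_a=\tanh(a_b\Gamma Z_a/\sigma_b^2+\phi_a),
$$

where $\phi_a\in[-\infty,\infty]$ does not depend on $Z_a$. Hence $\mathbb E(1-|\bar c_a|)=O(1/\Gamma)$.

If $c_b$ is not a codeword, every codeword differs from it in some coordinate, so $\sum_a(1-|\bar c_a|)/2\ge1$. This has probability $O(n/\Gamma)$. The sign changes that preserve the code act transitively on it and preserve the law of $Z$. Thus $c_b$ is uniform on the code, given that it is a codeword.

In the last round, complete $c_1,\dots,c_T$ to $j$ atoms, using one uniform word from each of $E_1,\dots,E_j$. Query $f_0$ and $\mathbf f$ at these atoms, and choose one with probability proportional to $e^{-f_0-\lambda^\top\mathbf f}$. Add uniform noise in a $\tau$-ball.

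The total variation error is at most $3k^2e^{-L}+T^2\xi+O(nT/\Gamma)+\tau$. This is at most $\varepsilon$ when $\Gamma$ is a large multiple of $nT/\varepsilon$. This proves part 2.

#### B.4.5 Sampling with an Unknown Multiplier

Fix the algorithm's random seed, and draw the secrets without conditioning on validity. Order the codes as

$$
C_{1,1},\dots,C_{1,T},\ C_{2,1},\dots,C_{2,T},\ \dots,\ C_{k,1},\dots,C_{k,T}.
$$

We build a simulator that reveals them in this order, revealing $v_j$ together with $C_{j,T}$. Let $C_{r,b}$ be the first unrevealed code at the start of a round. The simulator reveals it if and only if the round contains a network query in $\mathcal I_b$. It stops if the last code is revealed.

Call a query *lucky* if one of the following holds for a secret that is unrevealed at the start of its round:

- its multiplier has $|\theta_i|>1$, where $v_i$ is unrevealed;
- one of its blocks passes the test for an unrevealed code of that block;
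- the sign pattern of one of its blocks belongs to an unrevealed code of that block.

We claim that a query that is not lucky can be answered from the revealed secrets.

For a network query, $|\theta_i|\le1$ for all $i\ge r$. Hence $r(\lambda)\le r$, and both $r(\lambda)$ and $\bar\theta$ are determined by $v_1,\dots,v_{r-1}$. This settles queries in $\mathcal I_0$. In the other windows, a label above $r$ gives the answer $0$, and a label below $r$ involves only revealed secrets. For label $r$, the answer is $0$ if $r(\lambda)<r$. Otherwise there are three cases. Windows before $\mathcal I_b$ involve only revealed codes. Windows after $\mathcal I_b$ give $0$, because the test for $C_{r,b}$ fails. Window $\mathcal I_b$ additionally needs $C_{r,b}$, which the simulator has just revealed.

For a query to $f_0$ or $\mathbf f$, the point is not within $1/5$ of an atom of a branch $j\ge r$. Otherwise the signs of its block $T$ would lie in the unrevealed code $C_{j,T}$. The answer therefore involves only revealed secrets. This proves the claim.

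Let the simulator answer every query by these rules, as if it were not lucky. The queries of each round are then functions of previously revealed secrets, and are independent of the unrevealed ones. Hoeffding's inequality and Lemma 9(c) bound the probability that a given query is lucky by

$$
2k\exp\Big(-\frac{2n'}{12800^2k^8}\Big)+kT\big(\xi+2^{-n/2}\big)\le\frac1{200(M+1)},
$$

provided $C_0$ is large.

Treat the output as one more query to $\mathbf f$. With probability at least $1-1/200$, no simulated query is lucky, and the real and simulated runs coincide. In that event $C_{k,T}$ is never revealed, since revealing it requires $k$ reverse passes. The output is not lucky, so it lies outside $\mathcal A$.

Now average over the seed and condition on validity, which has probability at least $1/2$. On some valid instance, the output lies in $\mathcal A$ with probability at most $0.01$. Lemma 6 gives part 3. $\square$

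### B.5 Matching Bounds: Proof of Corollary 1

Here $\log G=O(k)$. Hence $d=O(k^{10})$, $\log K=\Theta(\log k)$, and $p$ is bounded by a fixed power of $k$. Part 1 of Theorem 2 gives $D\log K/\log(1/\varepsilon)=O(k^2)$.

For large $C'$, Theorem 1 applies with $\delta=1/k$ and the sampler of part 2. Each pass is followed by $O(k^{10}\log^2k)=O(T)$ replay rounds. Stop PDR if it exceeds its guaranteed counts, and add a final pass. The resulting algorithm uses at most $M$ queries, has total variation error below $1/2$, and takes

$$
O\left(T\log k+T\sqrt{\frac{D\log K}{\log(1/\varepsilon)}}\right)=O(kT)
$$

rounds. By part 3, every such algorithm needs at least $kT$ rounds. This also forces the square root to be $\Omega(k)$. $\square$

### B.6 Additional Lemmas

For even $n$, a *random code* $C$ is the multiset of words $(-1)^{Az+z_0}$, $z\in\mathbb F_2^{n/2}$. Here $A\in\mathbb F_2^{n\times n/2}$ and $z_0\in\mathbb F_2^n$ are independent and uniform. The words are uniform and pairwise independent.

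Let $U_C$ and $U$ be the uniform laws on the code and on the cube. Put $q_{C,s}=U_C*\varphi_s$ and $q_s=U*\varphi_s$. A point $x$ passes the test for $C$ at noise level $s$ if

$$
q_{C,s}(x)\ge q_s(x)/\xi. \tag{9}
$$

The next lemma is the classical channel-capacity threshold. Part (a) follows the soft-covering argument (see Cuff, 2013).

**Lemma 9.** *There are absolute constants $s_*,c_0>0$ such that the following holds when $T\ge2$ and $n/T^2$ is sufficiently large. Put $s_\pm=s_*e^{\pm1/(2T)}$ and $\xi=e^{-c_0n/T^2}$.*

*(a) For every $w:\{\pm1\}^n\to[-1,1]$, we have $\mathbb E_C\|(wU_C-wU)*\varphi_{s_+}\|_1\le\xi^2$.*

*(b) For every code and every $s\le s_-$, a sample from $q_{C,s}$ fails the test with probability at most $\xi$.*

*(c) For fixed $x$ and $s$, the test passes with probability at most $\xi$ over the random code.*

*Proof.* Let $I(s)$ be the mutual information between a uniform sign and its observation at noise level $s$. It decreases from $\log2$ to $0$. By the I-MMSE formula, its derivative is continuous and negative. Choose $s_*$ with $I(s_*)=\frac12\log2$. For an absolute constant $c>0$ and $t=cn/T$,

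$$
nI(s_+)\le\tfrac n2\log2-2t,\qquad nI(s_-)\ge\tfrac n2\log2+2t .
$$

For a word $y$, define

$$
\imath(y,x)=\log\frac{\varphi_s(x-y)}{q_s(x)}=\sum_a\log\frac2{1+e^{-2y_ax_a/s^2}} .
$$

At $x=y+sZ$, this is a $(2\sqrt n/s)$-Lipschitz function of $Z$ with mean $nI(s)$. For $s=s_\pm$, it deviates from its mean by more than $t$ with probability at most $\xi_1=2e^{-c'n/T^2}$, where $c'>0$ is absolute.

For (a), split $\varphi_{s_+}(x-y)$ according to whether $\imath(y,x)\le\frac n2\log2-t$. The part where this fails contributes at most $2\xi_1$ to the expected norm. For the other part, pairwise independence bounds the variance of the code average at $x$ by $e^{-t}q_{s_+}(x)^2$. Its contribution is thus at most $e^{-t/2}$. The sum is at most $\xi^2$ for small $c_0$.

For (b), note that $q_{C,s}(x)/q_s(x)\ge2^{-n/2}e^{\imath(y,x)}$ for every codeword $y$. At $s=s_-$, this ratio is at least $e^t$ with $q_{C,s}$-probability at least $1-\xi_1$. Hence $\int\min(q_{C,s},q_s)\le\xi_1+e^{-t}\le\xi^2$. By data processing, the same bound holds for all $s\le s_-$. The failure probability is at most $\int\min(q_{C,s},q_s/\xi)\le\xi$.

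Part (c) is Markov's inequality, because $\mathbb E_C\,q_{C,s}(x)=q_s(x)$. $\square$

Call a code *good* if $A$ has full column rank and the norm in (a) is at most $\xi$ for $w=1$ and for each coordinate function. A random code is good with probability at least $1-(n+1)\xi-2^{-n/2}$. Convolution does not increase $L^1$ norms, so a good code satisfies the same bounds at every $s\ge s_+$.
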